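# A Short Proof for the $D$-Optimal Designs for Binary Response on the Ball

Claude

*Autonomous unpublished manuscript*

*Abstract:* Radloff and Schwabe (2023) showed that, for symmetric unimodal intensity functions such as those of the logit and probit models, the two orbits of a locally $D$-optimal design on the $k$-dimensional ball are determined by one equation. They also showed that its solution is unique if the intensity is log-concave. We give a short, self-contained proof. The equation says that two even parabolas coincide, and one of them lies below the reciprocal of the intensity on the whole real line. Optimality, uniqueness and the original system of three equations then follow from one application of the inequality of arithmetic and geometric means. Log-concavity is not needed.

*Key words and phrases:* Binary response models, $D$-optimality, $k$-dimensional ball, minimal support, tangent parabola.

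## 1. Introduction

Optimal designs for linear models on a ball go back to Kiefer (1961). For binary response with one covariate, locally optimal designs were obtained by Ford et al. (1992), Mathew and Sinha (2001), Biedermann et al. (2006) and Yang and Stufken (2009), among others. Radloff and Schwabe (2019a, b) treated non-linear models on the ball. They found optimal designs on two parallel orbits, whose positions and weights in general solve three simultaneous equations.

The main result of Radloff and Schwabe (2023) replaces this system by a single, uniquely solvable equation when the intensity is symmetric. Their proof, the only one we know, has three separate parts. The equation is obtained by elimination, with a discussion of two algebraic branches. Uniqueness rests on the monotonicity of a complicated algebraic function, which is asserted on the basis of curve sketching. Optimality is taken from the two earlier papers.

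The proof given here replaces all three parts by one polynomial identity and uses no result of those papers. After describing the model and the known statements, we give the theorem in Section 4, together with the complementary case in which one orbit is a pole. Section 5 deduces the result on minimal support. All proofs are in Appendix B.

## 2. Model Description

The design region is the unit ball $\mathbb B_k$, with $k\ge2$ except in Remark 2. A design $\xi$ is a probability measure on $\mathbb B_k$. Its information matrix is
$$\int\lambda\big(\boldsymbol f(\boldsymbol x)^\top\boldsymbol\beta\big)\,\boldsymbol f(\boldsymbol x)\boldsymbol f(\boldsymbol x)^\top\,\xi(\mathrm d\boldsymbol x),\qquad \boldsymbol f(\boldsymbol x)=(1,x_1,\dots,x_k)^\top,$$
where $\lambda>0$ is the intensity function. A design is (locally) $D$-optimal if it maximizes the determinant of this matrix. After a rotation, a non-constant linear predictor takes the form $\beta_0+\beta_1x_1$ with $\beta_1>0$.

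We assume that $\lambda$ is symmetric about a point $c_\lambda$. From now on we write $\lambda(z)$ for $\lambda(c_\lambda+z)$, so that $\lambda$ and $u=1/\lambda$ are even. As in the canonical form of Ford et al. (1992), we use the predictor as a coordinate:
$$b=\beta_1,\qquad c=c_\lambda-\beta_0,\qquad z=bx_1-c,\qquad \boldsymbol t=b\,(x_2,\dots,x_k).$$
The ball becomes
$$|\boldsymbol t|^2\le g(z):=b^2-(z+c)^2 .$$
We take $(1,z,\boldsymbol t)^\top$ as the regression function, which multiplies all determinants by $b^{2k}$. The *marginal* of a design is its distribution of $z$. The *orbit* at $z$ is the sphere $|\boldsymbol t|^2=g(z)$; it is a pole if $g(z)=0$.

For every finitely supported probability measure $\nu$ on $\mathbb R$ put
$$\boldsymbol M(\nu)=\begin{pmatrix}\boldsymbol N&0\\0&\ell\,\mathbb I_{k-1}\end{pmatrix},\qquad 
\boldsymbol N=\int\lambda(z)\begin{pmatrix}1&z\\z&z^2\end{pmatrix}\nu(\mathrm dz),\qquad 
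\ell=\frac1{k-1}\int\lambda g\,\mathrm d\nu .$$
If $\nu$ is supported in $[-b-c,\,b-c]$, this is the information matrix of the *orbit design*, which has marginal $\nu$ and is uniform on each orbit. It will be useful to allow support points outside this interval as well. If $\boldsymbol M(\nu)$ is positive definite, define the polynomial
$$P_\nu(z)=(1,z)\,\boldsymbol N^{-1}(1,z)^\top+g(z)/\ell ,$$
which has degree at most two.

## 3. Prior Results

Radloff and Schwabe (2023) work with the following conditions, stated here for even $\lambda$ and with their labels.

- (A1) $\lambda$ is positive and of class $C^2$ on $\mathbb R$.
- (A2′) $\lambda'<0$ on $(0,\infty)$.
- (A3′) $u''$ is injective on $[0,\infty)$.
- (A4) $\lambda'/\lambda$ is non-increasing.
- (A5) $u(z)/z^2\to\infty$ as $z\to\infty$.

They note that the logit and probit models satisfy all five.

Let $\nu$ have weights $w_1=\frac12-\alpha$ and $w_2=\frac12+\alpha$ at $bx-c$ and $by-c$, where $x>y$. Put $q(x)=\lambda(bx-c)$, $h(x)=q(x)(1-x^2)$ and $L=w_1h(x)+w_2h(y)$. Then $\det\boldsymbol M(\nu)$ is a constant multiple of $w_1w_2\,q(x)q(y)(x-y)^2L^{k-1}$. The system of Radloff and Schwabe (2019a) says that the logarithm of this expression is stationary in $(x,y,\alpha)$:
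$$\begin{aligned}
\frac{q'(x)}{q(x)}+\frac2{x-y}+(k-1)\frac{w_1h'(x)}{L}&=0,\\
\frac{q'(y)}{q(y)}-\frac2{x-y}+(k-1)\frac{w_2h'(y)}{L}&=0,\\
\frac1{w_1}-\frac1{w_2}+(k-1)\frac{h(x)-h(y)}{L}&=0.
\end{aligned}\tag{3.1}$$
They use it when $|c|\le b$. For $r>0$ abbreviate
$$A=b^2-c^2-r^2,\qquad B=b^2-c^2+r^2,\qquad S=\sqrt{A^2+4(k^2-1)c^2r^2},$$
$$\Pi=A^2-4c^2r^2=(r+c-b)(r+c+b)(r-c+b)(r-c-b).$$

Under (A1), (A2′), (A3′) and (A5), Lemma 1 of Radloff and Schwabe (2023) gives a solution of (3.1) with $x=(c+r)/b$ and $y=(c-r)/b$. For $c\ne0$ it is determined by
$$\frac{\lambda'(r)}{\lambda(r)}=-\frac{\Pi-2kr^2(b^2+c^2-r^2)+BS}{(k+1)\,r\,\Pi},\qquad \alpha=\frac{S-A}{4(k+1)cr},\tag{3.2}$$
and for $c=0$ by
$$\frac{\lambda'(r)}{\lambda(r)}=-\frac{2(b^2-kr^2)}{(k+1)\,r\,(b^2-r^2)},\qquad\alpha=0.\tag{3.3}$$
Their Lemma 2 adds (A4) and gives exactly one solution $r\in(0,b+|c|)$, where (3.2) is extended continuously to $r=b-|c|$. By their Theorem 2, recalled from the earlier work, the resulting design is optimal if $x,y\in(-1,1)$. These three statements together are the result to be proved.

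## 4. Optimal Design for Symmetric Intensity Functions

From here on $\lambda$ is even and satisfies (A1), (A3′) and (A5). Conditions (A2′) and (A4) are not used. We need two elementary lemmas.

**Lemma 1.** *For $r>0$ the even parabola*
$$T_r(z)=u(r)+\frac{u'(r)}{2r}\,(z^2-r^2)$$
*satisfies $T_r\le u$ on $\mathbb R$, with equality only at $\pm r$.*

This expresses that $u$ is a strictly convex function of $z^2$. In another form, this convexity appears as condition (4.1) of Yang and Stufken (2009), who obtain symmetric designs for one covariate.

**Lemma 2.** *Let $\nu$ be a two-point probability measure with $\boldsymbol M(\nu)$ positive definite. Suppose that $P_\nu\le(k+1)u$ on an interval $J\supseteq[-b-c,\,b-c]$, with equality only at support points of $\nu$. Let $\boldsymbol M'$ be either the information matrix of any design with marginal $\nu'$, or a positive definite matrix $\boldsymbol M(\nu')$ with $\nu'$ supported in $J$. Then $\det\boldsymbol M'\le\det\boldsymbol M(\nu)$, and equality implies $\nu'=\nu$.*

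Lemma 2 is the easy half of the equivalence theorem of Kiefer and Wolfowitz (1960). Comparing a quadratic with $1/\lambda$ is also a known device: Radloff and Schwabe (2019a), following Biedermann et al. (2006) and Konstantinou et al. (2014), use it to count support points. What shortens the present proof is that the single equation is exactly the identity $P_\nu=(k+1)T_r$, so that Lemma 2 applies with $J=\mathbb R$.

**Theorem 1.** *Let $k\ge2$ and $|c|\le b$.*

*(a) The equation*
$$1+r\,\frac{\lambda'(r)}{\lambda(r)}=\frac{(k-1)B}{kA+S}\tag{4.1}$$
*has exactly one solution $r$ in $(0,b+|c|)$.*

*(b) For this $r$, the values*
$$x=\frac{c+r}b,\qquad y=\frac{c-r}b,\qquad \alpha=\frac{(k-1)\,c\,r}{A+S}\tag{4.2}$$
*satisfy $|\alpha|<\frac12$ and solve the system (3.1).*

*(c) If $r\le b-|c|$, the orbit design with weight $\frac12-\alpha$ at $x_1=x$ and weight $\frac12+\alpha$ at $x_1=y$ is $D$-optimal. Every $D$-optimal design has the same marginal.*

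**Remark 1.** Formulas (4.1) and (4.2) are a shorter way to write (3.2) and (3.3). Indeed,
$$(kA+S)(kA-S)=(k^2-1)\Pi\qquad\text{and}\qquad AB-\Pi=2r^2(b^2+c^2-r^2).$$
For $\Pi\neq0$, equation (4.1) therefore reads
$$r\,\frac{\lambda'(r)}{\lambda(r)}=\frac{B(kA-S)}{(k+1)\Pi}-1=-\frac{\Pi-k(AB-\Pi)+BS}{(k+1)\Pi},$$
which is (3.2). The right side of (4.1) is continuous on $(0,b+|c|)$, so it also provides the extension to $r=b-|c|$. The two formulas for $\alpha$ agree because $S^2-A^2=4(k^2-1)c^2r^2$. For $c=0$ we have $S=A=b^2-r^2$ and obtain (3.3).

Thus Theorem 1 contains the whole result of Section 3. It also covers intensities such as $\lambda(z)=1/(1+z^4)$, which violate (A4).

**Remark 2.** For $k=1$ and any $c$, the theorem holds with $\alpha=0$ and the equation $\lambda'(r)/\lambda(r)=-1/r$, which has exactly one solution in $(0,\infty)$. The terms with the factor $k-1$ are then omitted from (3.1). This gives Remarks 2 and 4 of Radloff and Schwabe (2023).

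The next theorem is not needed for Theorem 1. It covers the remaining parameter values, where the optimal designs are those of Radloff and Schwabe (2019a, b), and it makes the boundary between the two cases explicit. For $c=0$, Theorem 1(c) always applies. The reflection $x_1\mapsto-x_1$ changes the sign of $c$, so we may assume $c>0$.

**Theorem 2.** *Let $k\ge2$, $c>0$ and $e=b-c$. The case $r<b-c$ of Theorem 1, with two non-degenerate orbits, occurs if and only if*
$$e>0\qquad\text{and}\qquad 1+e\,\frac{\lambda'(e)}{\lambda(e)}<\frac{(k-1)\,b}{2kc}.\tag{4.3}$$
*Otherwise there is exactly one $s\in(-b-c,\,e)$ with $s\le-|e|$ and*
$$k\,\frac{\lambda'(s)}{\lambda(s)}=\frac{k+1}{e-s}-\frac{k-1}{s+b+c}.\tag{4.4}$$
*The orbit design with weight $\frac1{k+1}$ at the pole $z=e$ and weight $\frac k{k+1}$ at $z=s$ is then $D$-optimal, and every $D$-optimal design has the same marginal.*

In the logit model $\lambda'(e)/\lambda(e)=-\tanh(e/2)$. For $b=1$, the two sides of the second inequality in (4.3) agree at $c\approx0.403$ if $k=3$ and at $c\approx0.480$ if $k=6$. These are the transition points found numerically by Radloff and Schwabe.

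## 5. Minimally Supported Designs

Suppose that $r<b-|c|$ in Theorem 1. For $2\le m\le k-1$, Radloff and Schwabe (2023) introduce the following design, which we call $\xi_m$. It has the optimal marginal. At $z=r$ it is uniform on the subsphere of the orbit in the first $m-1$ coordinates of $\boldsymbol t$. At $z=-r$ it is uniform on the subsphere in the other $k-m$ coordinates.

**Corollary 1.** *The design $\xi_m$ has the same information matrix as the optimal orbit design if and only if $\alpha=\frac12-\frac m{k+1}$. A $D$-optimal design with $k+1$ support points exists if and only if this equality holds for some integer $m$ with $2\le m\le k-1$.*

The first assertion is their Lemma 4, and the construction of $k+1$ points from two simplices is also theirs. The necessity in the second assertion rules out further optimal designs on $k+1$ points at other parameter values, a possibility left open in their conclusion.

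## 6. Conclusion

For a symmetric intensity, the weights (4.2) make the polynomial $P_\nu$ even, and equation (4.1) makes it tangent to $(k+1)/\lambda$. Every solution of the equation therefore gives a strict global maximum of the determinant. This is why the solution is unique and why it satisfies the system (3.1). Neither side of the equation has to be differentiated.

An affine change of coordinates transfers the results to ellipsoids. The argument depends on symmetry and does not apply to the complementary log-log model.

## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $b,\ c$ | $\beta_1$ and $c_\lambda-\beta_0$ |
| $\lambda,\ u$ | intensity centred at its point of symmetry, and its reciprocal |
| $g(z)$ | $b^2-(z+c)^2$, the squared radius of the orbit at $z$ |
| $A,\ B$ | $b^2-c^2-r^2$ and $b^2-c^2+r^2$ |
| $S$ | $\sqrt{A^2+4(k^2-1)c^2r^2}$ |
| $\mathbb I_n$ | identity matrix of order $n$ |

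## Appendix B. Proofs

**Proof of Lemma 1.** The function $u''$ is continuous and injective on $[0,\infty)$, hence strictly monotone there. It is increasing, since otherwise $u(z)=O(z^2)$, contrary to (A5). As $u'(0)=0$, the quotient $u'(z)/z=\int_0^1u''(\theta z)\,\mathrm d\theta$ is strictly increasing for $z>0$. So for $z>0$
$$(u-T_r)'(z)=z\left(\frac{u'(z)}z-\frac{u'(r)}r\right)$$
has the sign of $z-r$. Since $u-T_r$ is even and vanishes at $r$, the claim follows. $\square$

**Proof of Lemma 2.** Write $\boldsymbol M=\boldsymbol M(\nu)$. Apply the inequality of arithmetic and geometric means to the eigenvalues of $\boldsymbol M^{-1/2}\boldsymbol M'\boldsymbol M^{-1/2}$. Using $|\boldsymbol t|^2\le g(z)$ in the case of a design, we get
$$\left(\frac{\det\boldsymbol M'}{\det\boldsymbol M}\right)^{1/(k+1)}\le\frac{\operatorname{tr}(\boldsymbol M^{-1}\boldsymbol M')}{k+1}\le\int\frac{\lambda P_\nu}{k+1}\,\mathrm d\nu'\le1 .$$
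If equality holds throughout, then $\nu'$ is carried by the two support points of $\nu$, and all the eigenvalues are $1$, so $\boldsymbol M'=\boldsymbol M$. The entries $\int\lambda\,\mathrm d\nu'$ and $\int z\lambda\,\mathrm d\nu'$ determine the two weights. Hence $\nu'=\nu$. $\square$

**Proof of Theorem 1.** *Step 1: the weights.* Take any $r\in(0,b+|c|)$. Then $(r-|c|)^2<b^2$, that is, $A>-2|c|r$. If $A\le0$, this gives $S>k|A|$. So $kA+S$ and $A+S$ are positive, whatever the sign of $A$.

Define $\alpha$ by (4.2), and let $\nu_r$ have mass $\frac12\mp\alpha$ at $\pm r$. Its mean is $\mu=-2\alpha r$ and its variance is $v=r^2-\mu^2$. From $S^2-A^2=4(k^2-1)c^2r^2$ we get $-2c\mu=(S-A)/(k+1)$. Hence
$$\tau:=\frac{\int g\,\mathrm d\nu_r}{k-1}=\frac{A-2c\mu}{k-1}=\frac{kA+S}{k^2-1}>0,\qquad \tau-c\mu=\frac{A+S}{2(k-1)} .$$
By (4.2), the last identity gives $\mu(\tau-c\mu)=-cr^2$, or
$$\mu\tau+cv=0.\tag{B.1}$$
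If $c\ne0$, then $\mu$ and $c$ have opposite signs, so $v>0$. If $c=0$, then $v=r^2>0$. Thus $|\alpha|<\frac12$, and $\boldsymbol M(\nu_r)$ is positive definite.

*Step 2: the two parabolas.* Since $\lambda(-r)=\lambda(r)$, we have $P_{\nu_r}=u(r)\,Q$ with
$$Q(z)=1+\frac{(z-\mu)^2}{v}+\frac{b^2-(z+c)^2}{\tau}.$$
The linear term of $Q$ vanishes by (B.1), so $Q$ is even. Therefore
$$Q(\pm r)=\int Q\,\mathrm d\nu_r=1+1+(k-1)=k+1.\tag{B.2}$$
The even parabolas $P_{\nu_r}$ and $(k+1)T_r$ thus agree at $\pm r$, and they coincide exactly if they also agree at $0$. By (B.1) and $2(b^2-c^2)=A+B$,
$$Q(0)=1+\frac{b^2-c^2-c\mu}{\tau}=\frac{k+1}2+\frac B{2\tau},\qquad\text{while}\qquad\frac{T_r(0)}{u(r)}=1+\frac{r\lambda'(r)}{2\lambda(r)} .$$
So $P_{\nu_r}=(k+1)T_r$ if and only if $1+r\lambda'(r)/\lambda(r)=B/((k+1)\tau)$. This is equation (4.1).

*Step 3: conclusion.* The left side of (4.1) is continuous on $[0,b+|c|]$ and equals $1$ at $0$. As $r\downarrow0$, the right side tends to $(k-1)/(k+1)$ if $|c|<b$, and to $0$ if $|c|=b$. As $r\uparrow b+|c|$ it tends to $+\infty$, because $kA+S\to0$ through positive values and $B\to2b(b+|c|)$. Hence a solution exists.

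Let $r$ be any solution. By Step 2 and Lemma 1, Lemma 2 applies to $\nu_r$ with $J=\mathbb R$. So $\nu_r$ is the only maximizer of $\det\boldsymbol M(\nu)$ among all $\nu$ with $\boldsymbol M(\nu)$ positive definite. Different solutions would give different maximizers, which proves (a).

The triple (4.2) maximizes $\log\det\boldsymbol M(\nu)$ on the open set $\{x>y,\ |\alpha|<\frac12,\ L>0\}$. It is therefore a stationary point, which proves (b).

If $r\le b-|c|$, then $\nu_r$ is the marginal of an orbit design on the ball, and Lemma 2 gives (c). $\square$

**Proof of Remark 2.** For $k=1$, omit the lower block of $\boldsymbol M(\nu)$ and the term $g/\ell$ of $P_\nu$. Lemma 2 and its proof remain valid. Equal weights at $\pm r$ give $P_{\nu_r}(z)=u(r)(1+z^2/r^2)$. Comparison at $0$ shows that this equals $2T_r$ exactly if $1+r\lambda'(r)/\lambda(r)=0$. A solution exists because $r\lambda(r)$ is positive and, by (A1) and (A5), tends to $0$ at both ends of $(0,\infty)$, so it has a stationary point. Uniqueness, (b) and (c) follow as in Step 3. $\square$

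**Proof of Theorem 2.** Suppose first that $e>0$, and let $F(r)$ be the left side of (4.1) minus the right side. By Step 3, $F$ is positive before its only zero and negative after it. So this zero is less than $e$ exactly if $F(e)<0$. At $r=e$ we have $A=2ce$, $S=2kce$ and $B=2be$, which gives (4.3).

Now let (4.3) fail, and let $H(s)$ be the left side of (4.4) minus the right side. Then $H(s)\to+\infty$ as $s\downarrow-b-c$. If $e\le0$, then $H(s)\to-\infty$ as $s\uparrow e$. If $e>0$, then $H(-e)=-kF(e)/e\le0$. So (4.4) has a solution in the stated range.

Take any such solution $s$, and let $\nu$ be the marginal described in the theorem. The matrix $\boldsymbol M(\nu)$ is positive definite, and
$$p(z):=\frac{P_\nu(z)}{k+1}=u(e)\left(\frac{z-s}{e-s}\right)^2+\frac{u(s)}k\left[\left(\frac{e-z}{e-s}\right)^2+(k-1)\frac{g(z)}{g(s)}\right].$$
Since $g(z)=(e-z)(z+b+c)$, we have $p(e)=u(e)$ and $p(s)=u(s)$, and (4.4) says that $p'(s)=u'(s)$. Note that $s<0$ and $s<e\le|s|$. Both $p$ and $T_{|s|}$ are tangent to $u$ at $s$, so
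$$p(z)=T_{|s|}(z)+\kappa\,(z-s)^2,\qquad\kappa=\frac{u(e)-T_{|s|}(e)}{(e-s)^2}.$$

We claim that $D=u-p$ is positive on $(-\infty,e)\setminus\{s\}$. If $e=|s|$, then $\kappa=0$ and this is Lemma 1. If $e<|s|$, then $\kappa>0$ by Lemma 1, so $D(|s|)<0$. By (A5), $D$ then has a zero $e'>|s|$. Thus $D'$ vanishes at $s$, at some $z_1\in(s,e)$ and at some $z_2\in(e,e')$.

By the proof of Lemma 1, $D''$ is even and strictly increasing in $|z|$, so it has at most two zeros. By Rolle's theorem it has two zeros in $(s,z_2)$, and $D'$ has no zeros besides $s,z_1,z_2$. In particular $D''(s)>0$. So $D$ strictly decreases to $D(s)=0$, strictly increases on $[s,z_1]$, and strictly decreases on $[z_1,e]$ to $D(e)=0$. This proves the claim.

Lemma 2 with $J=(-\infty,e]$ now gives optimality and uniqueness of the marginal, and hence uniqueness of $s$. $\square$

**Proof of Corollary 1.** The weights of $\nu_r$ are $w_1=(r+\mu)/(2r)$ and $w_2=(r-\mu)/(2r)$. Hence $1+(z-\mu)^2/v$ equals $1/w_1$ at $z=r$ and $1/w_2$ at $z=-r$. So (B.2) reads
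$$w_1\,g(r)=\big((k+1)w_1-1\big)\tau,\qquad w_2\,g(-r)=\big((k+1)w_2-1\big)\tau.\tag{B.3}$$
The information matrix of $\xi_m$ arises from $\boldsymbol M(\nu_r)$ by replacing the block $\lambda(r)\tau\,\mathbb I_{k-1}$ with
$$\lambda(r)\,\operatorname{diag}\left(\frac{w_1g(r)}{m-1}\,\mathbb I_{m-1},\ \frac{w_2g(-r)}{k-m}\,\mathbb I_{k-m}\right).$$
By (B.3), the two blocks agree exactly if $(k+1)w_1=m$. This is the first assertion.

In that case, replace the two subspheres by inscribed regular simplices with $m$ and $k-m+1$ equally weighted vertices. First and second moments are unchanged, so we obtain an optimal design on $k+1$ points.

Conversely, for a design on $k+1$ points the determinant is the product of the weights times a factor that depends only on the points. If such a design is optimal, all its weights are therefore $1/(k+1)$. Its marginal is $\nu_r$ by Theorem 1(c), so $m=(k+1)w_1$ is an integer. Since $g(\pm r)>0$, (B.3) gives $2\le m\le k-1$. $\square$
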